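# Sharp Relaxation Thresholds for a General Approximation Method for Convex Minimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

The method of Tian and Huang for minimizing a lower semicontinuous convex function $h$ takes a proximal step $u_n=T_{r_n}x_n$ and then sets $x_{n+1}=\alpha_nf(x_n)+((1-\beta_n)I-\alpha_nF)u_n+\beta_nx_n$. Here $F$ is $k$-Lipschitzian and $\eta$-strongly monotone, $f$ is $\rho$-Lipschitzian, and $0<\rho<\eta<k$. We determine how close to $1$ the parameters $\beta_n\in[0,1)$ may be. Suppose that $(1-\beta_n)/\alpha_n$ has a finite limit $c$, that the steps $\alpha_n$ are constant or vanish with divergent sum, and that $r_n$ has a positive limit or tends slowly to infinity. If $\lim\alpha_n$ does not exceed an explicit positive bound, the method converges strongly on all problems if and only if $c>\rho\sqrt{(k^2-\rho^2)/(\eta^2-\rho^2)}$. For gradient operators $F$ we find the exact region with no prior bound on the step: $2c>\sqrt{(k+\rho)(\eta+\rho)}-\sqrt{(k-\rho)(\eta-\rho)}$ and $\lim\alpha_n<2/(k+\rho)$. The limit of $u_n$ minimizes $h$ when $r_n\to\infty$ and solves a penalized problem otherwise. For general monotone equilibrium problems, with vanishing steps and a finite limit of $r_n$, the threshold is strictly larger, and we compute it as well. We also apply the results to the split feasibility problem.

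## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $h:C\to\mathbb R$ is convex and lower semicontinuous. We study the problem
$$\min_{x\in C}h(x),\tag{1}$$
whose solution set $S$ is assumed to be nonempty. For $r>0$ and $x\in H$, the proximal point $T_rx$ is the unique $u\in C$ such that
$$h(y)-h(u)+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{2}$$
Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, and let $f:H\to H$ be $\rho$-Lipschitzian.

In 2010, Tian [1] merged the methods of Yamada [2] and of Marino and Xu [3] into one iteration containing both $F$ and $f$. In 2011, Jung [4] studied a version with a relaxation term $\beta_nx_n$. In 2014, Tian and Huang [5] applied this form to (1):
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+((1-\beta_n)I-\alpha_n\mu F)u_n+\beta_nx_n.\tag{3}$$
Their hypotheses include $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$, and they imply $\gamma\rho<\mu\eta$. They proved that $\{x_n\}$ converges strongly to the point $z\in S$ with
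$$\langle(\mu F-\gamma f)z,\,y-z\rangle\ge0,\quad\forall y\in S.\tag{4}$$
The proof regards (1) as an equilibrium problem for $h(y)-h(x)$, and it uses only general properties of monotone bifunctions.

Tian and Huang emphasize the weakness of their condition on $\beta_n$. We ask what the true restriction on $\beta_n$ is, and whether it is the same for (1) as for an arbitrary equilibrium problem.

The question has content because (3) evaluates $F$ at $u_n$ but $f$ at $x_n$. In [5] this makes no difference in the limit, since $x_n-u_n\to0$. When $1-\beta_n$ is comparable with $\alpha_n$, the gap $x_n-u_n$ can persist, and $f$ feeds it back into the iteration.

Only the products $\mu F$ and $\gamma f$ occur in (3), so from now on
$$\mu=\gamma=1,\qquad 0<\rho<\eta<k.$$
For general $\mu,\gamma$, replace $k,\eta,\rho$ by $\mu k,\mu\eta,\gamma\rho$. We do not need $\rho<1$. Put
$$\begin{gathered}c_0=\frac{\sqrt{(k+\rho)(\eta+\rho)}-\sqrt{(k-\rho)(\eta-\rho)}}2,\qquad c_1=\rho\sqrt{\frac{k^2-\rho^2}{\eta^2-\rho^2}},\\ c_2=\rho+\frac{k^2-\eta^2}{4(\eta-\rho)},\qquad \bar\alpha=\frac{\eta^2-\rho^2}{\eta(k^2-\rho^2)}.\end{gathered}\tag{5}$$

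In this paper, we assume that $(1-\beta_n)/\alpha_n\to c<\infty$ and impose the conditions (D1)–(D3) of Section 3. We prove the following.

- If $\lim\alpha_n\le\bar\alpha$, then (3) converges on all convex problems exactly when $c>c_1$.
- If $F$ is required to be a gradient, the exact conditions are $c>c_0$ and $\lim\alpha_n<2/(k+\rho)$.
- If $\alpha_n\to0$ and $\lim r_n<\infty$, the threshold for general equilibrium problems is $c_2>c_1$.

For fixed $\eta,\rho$, the three thresholds grow like $k^{1/2}$, $k$ and $k^2$. For $\eta=1$, $\rho=1/2$, $k=100$ they are about $2.6$, $58$ and $5000$. The limit of $u_n$ belongs to $S$ if $r_n\to\infty$. It solves (4) if, in addition, $f$ is constant.

The closest earlier work is as follows. For $h=0$ and constant $f$, scheme (3) lies between the projection method and Nesterov's dual averaging [6], and it belongs to the family analyzed by Juditsky, Kwon and Moulines [7]. Its rest points are then the zeros of Robinson's normal map [8]. The feedback through $f$, which produces $c_0$ and $c_1$, is absent in that case. In 2026, Sulaver [9] found different sharp conditions for convex potentials and for monotone bifunctions in another regime, where $r_n\to0$ and the term $\beta_nx_n$ is absent. Our Lyapunov functions follow the Lur'e–Popov and Zames–Falb ideas of absolute stability theory [10, 11]. Planar extremal examples are standard for monotone operators [12]. To our knowledge, the convergence thresholds for (3) obtained here are new.

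## 2. Preliminaries

This section fixes a class of operators that covers both of our cases and lists the facts about resolvents that we need.

**Definition 1.** Let $D>R>0$. An operator $F:C\to H$ is of *type $(D,R)$* if
$$\|D(x-y)-(Fx-Fy)\|\le R\|x-y\|,\quad\forall x,y\in C.\tag{6}$$
For $0<\rho<D-R$ we write
$$c_*=\frac{\sqrt{(D+\rho)^2-R^2}-\sqrt{(D-\rho)^2-R^2}}2,\qquad \theta=\frac{c_*^2}{\rho^2}-1.\tag{7}$$

The number $c_*^2$ is the smaller root of
$$X^2-(D^2-R^2+\rho^2)X+\rho^2D^2=R^2X-(X-\rho^2)(D^2-X).\tag{8}$$
This polynomial is positive at $\rho^2$ and negative at $\rho(\rho+R)$. Hence
$$\rho<c_*<D,\qquad 0<\theta<R/\rho,\qquad (1+\theta^{-1})R^2=D^2-c_*^2.\tag{9}$$

We say that $F$ *is a gradient* if it is the restriction to $C$ of a gradient that is $k$-Lipschitzian and $\eta$-strongly monotone on all of $H$.

**Lemma 2.** *In each of the following cases, $F$ is of type $(D,R)$ and $R+\rho<D$.*

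*(i) $F$ is $k$-Lipschitzian and $\eta$-strongly monotone, $D=1/\bar\alpha$ and $R^2=D^2-2D\eta+k^2$. Then $c_*=c_1$ and $1+\theta=D/\eta$.*

*(ii) $F$ is a gradient, $D=(k+\eta)/2$ and $R=(k-\eta)/2$. Then $c_*=c_0$.*

*Proof.* (i) Squaring the left side gives (6). Since $k^2-\rho^2=D(\eta-\rho^2/\eta)$, we have $D>\eta$ and $(D-\rho)^2-R^2=D(\eta-\rho)^2/\eta>0$. The roots of (8) are $D\rho^2/\eta=c_1^2$ and $D\eta$.

(ii) The operator $F-\eta I$ is the gradient of a convex function, and $(k-\eta)I-(F-\eta I)$ is monotone. By the Baillon–Haddad theorem [13, Theorem 18.15], $F-\eta I$ is $(k-\eta)^{-1}$-inverse strongly monotone, which is (6). Finally, $(D\pm\rho)^2-R^2=(k\pm\rho)(\eta\pm\rho)$. ∎

By an *equilibrium bifunction* we mean a function $F_1:C\times C\to\mathbb R$ with the usual four properties:

- (A1) $F_1(x,x)=0$;
- (A2) $F_1(x,y)+F_1(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F_1(x+t(x'-x),y)\le F_1(x,y)$;
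- (A4) $F_1(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $h(y)-h(x)$ is an example.

**Lemma 3** (see [14]). *Let $F_1$ be an equilibrium bifunction. For $r>0$ and $x\in H$ there is a unique $u=T_rx\in C$ such that $F_1(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, that is,*
$$\langle T_rx-T_ry,\,(I-T_r)x-(I-T_r)y\rangle\ge0,\quad\forall x,y\in H.$$

Adding the inequalities that define $T_rx$ and $T_sx$ and using (A2) gives the familiar estimate
$$\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|.\tag{10}$$

The next lemma uses the special form of $h(y)-h(x)$. Part (ii) is what separates minimization from general equilibrium problems in our proofs.

**Lemma 4.** *Let $T_r$ be given by (2), and put $T_\infty=P_S$.*

*(i) $\|x-T_rx\|\le\operatorname{dist}(x,S)$, and $T_rx\to T_\infty x$ strongly as $r\to\infty$.*

*(ii) For $r<\infty$, the function $\varphi(x)=rh(T_rx)+\frac12\|x-T_rx\|^2$ satisfies*
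$$\varphi(y)\ge\varphi(x)+\langle(I-T_r)x,\,y-x\rangle+\tfrac12\|(I-T_r)y-(I-T_r)x\|^2.\tag{11}$$

Part (i) is standard [13, Chapter 23]. Inequality (11) is a rearrangement of (2) with the test point $T_ry$.

**Lemma 5** (see [15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\delta_n\to0$. Then $a_n\to0$.*

## 3. Main Results

Let $\alpha_n>0$, $0\le\beta_n<1$ and $r_n>0$. We use the following conditions.

- (D1) Either $\alpha_n\to\alpha=0$ and $\sum\alpha_n=\infty$, or $\alpha_n\equiv\alpha>0$.
- (D2) $\lambda_n:=(1-\beta_n)/\alpha_n\to c\in[0,\infty)$.
- (D3) Either $r_n\to r\in(0,\infty)$, or $r_n\to r=\infty$ and $r_{n+1}/r_n=1+o(\alpha_n)$.

The first alternative in (D3) is weaker than the condition on $r_n$ in [5]. The second holds, for example, for $r_n=1+\sum_{j<n}\alpha_j$. Scheme (3) can be written as
$$x_{n+1}=x_n-\alpha_nG_nx_n,\qquad G_n=\lambda_n(I-T_{r_n})+FT_{r_n}-f.\tag{12}$$

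We first treat a fixed operator $G$. The mapping $I-\alpha_nG$ need not be nonexpansive.

**Proposition 6.** *Let $F$ be of type $(D,R)$, let $f$ be $\rho$-Lipschitzian with $0<\rho<D-R$, and let $c>c_*$. Let $T:H\to C$ be firmly nonexpansive, and put $G=c(I-T)+FT-f$.*

*(i) $G$ has a unique zero $\bar x$, and $\|x-\bar x\|\le M\|Gx\|$ for all $x\in H$.*

*(ii) Let $T=T_r$ be given by (2), and let $x_{n+1}=x_n-\alpha_nGx_n$ with $0<\alpha_nc\le1$. Suppose that either $\alpha_n\le1/D$ for all $n$, or $\alpha_n\equiv\alpha<2/(D+R+\rho)$. Then*
$$\|x_n-\bar x\|\le M\exp\Big(-\nu\sum_{j<n}\alpha_j\Big)\|x_1-\bar x\|.\tag{13}$$

*The positive constants $M,\nu$ depend only on $D,R,\rho,c$ and, in the last case, on $\alpha$.*

*Proof.* All hypotheses involving $\rho$ are strict inequalities that depend continuously on $\rho$. After enlarging $\rho$ slightly, we may therefore assume that $f$ is $\rho_0$-Lipschitzian with $\rho_0<\rho$. Put $\varepsilon=(1+\theta)(\rho^2-\rho_0^2)$.

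For $x,x'\in H$, write
$$\begin{gathered}\xi=x-x',\quad p=Tx-Tx',\quad w=\xi-p,\quad v=Dp+cw,\\ a=Dp-(FTx-FTx'),\quad b=f(x)-f(x'),\quad y=a+b,\quad g=a-\theta b.\end{gathered}\tag{14}$$
Then $Gx-Gx'=v-y$ and $\langle p,w\rangle\ge0$. By (6) and (9),
$$\begin{aligned}\|y\|^2+\theta^{-1}\|g\|^2+\varepsilon\|\xi\|^2&=(1+\theta^{-1})\|a\|^2+(1+\theta)\|b\|^2+\varepsilon\|\xi\|^2\\&\le(D^2-c_*^2)\|p\|^2+c_*^2\|\xi\|^2\\&=D^2\|p\|^2+2c_*^2\langle p,w\rangle+c_*^2\|w\|^2\le\|v\|^2.\end{aligned}\tag{15}$$

First, we prove (i). The mapping $U=DT+c(I-T)$ is $\max\{c,D\}$-Lipschitzian and $\min\{c,D\}$-strongly monotone, so it is a bijection of $H$. By (15), $\|y\|\le q\|v\|$ with a constant $q<1$. Thus $(U-G)U^{-1}$ is a contraction, and $x$ is a zero of $G$ exactly when $Ux$ is its fixed point. Moreover,
$$\|Gx-Gx'\|\ge(1-q)\|v\|\ge(1-q)\min\{c,D\}\|\xi\|.$$

Next, we prove (ii) for short steps. If $c\ge D$, then
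$$I-\alpha_nG=(1-\alpha_nc)I+\alpha_n\big[(c-D)T+(DI-F)T+f\big]$$
has Lipschitz constant at most $1-\alpha_n(D-R-\rho)$, and (13) follows. So assume that $\kappa:=D-c>0$. With $\varphi$ as in Lemma 4, define
$$E(x)=\varphi(x)-\varphi(\bar x)-\langle\bar x-T\bar x,\,x-\bar x\rangle,\qquad V(x)=D\|x-\bar x\|^2-2\kappa E(x).$$
Applying (11) in both directions gives $0\le2E(x)\le\|x-\bar x\|^2$. Hence
$$c\|x-\bar x\|^2\le V(x)\le D\|x-\bar x\|^2.\tag{16}$$

Let a subscript $n$ denote the quantities (14) for the pair $(x_n,\bar x)$. Put
$$V_n=V(x_n),\qquad d_n=x_{n+1}-x_n,\qquad e_n=w_{n+1}-w_n.$$
Since $v_n=D\xi_n-\kappa w_n$, inequality (11) yields
$$V_{n+1}-V_n\le2\langle v_n,d_n\rangle+D\|d_n\|^2-\kappa\|e_n\|^2.$$
From $y_n=v_n+d_n/\alpha_n$ we get $2\langle v_n,d_n\rangle=\alpha_n(\|y_n\|^2-\|v_n\|^2)-\|d_n\|^2/\alpha_n$. Therefore, by (15),
$$V_{n+1}-V_n\le-\alpha_n\varepsilon\|\xi_n\|^2-\frac{\alpha_n}\theta\|g_n\|^2-\kappa\|e_n\|^2+\Big(D-\frac1{\alpha_n}\Big)\|d_n\|^2.\tag{17}$$
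If $\alpha_n\le1/D$ for all $n$, then (16) and (17) give (13).

Finally, let $\alpha_n\equiv\alpha$ with $1/D<\alpha<2/(D+R+\rho)$. The last term in (17) now has a positive coefficient, and we absorb it by comparing consecutive steps. Multiplying $F,f,D,R,\rho,\rho_0,c$ by $\alpha$ does not change $\theta$, so we may take $\alpha=1$. Then
$$\delta:=D-1>0,\qquad R+\rho<1-\delta.$$
Put $\sigma=1-\delta-\rho(1+\theta)$. By (9), $0<\sigma<1$ and $\theta D^2=(1+\theta)(R^2+\theta\rho^2)$. Together with $4\delta=D^2-(1-\delta)^2$, this gives
$$\sigma^2-4\delta\theta=(1+\theta)\big[(1-\delta-\rho)^2-R^2\big]>0.$$
Hence $\chi=(\sigma-\sqrt{\sigma^2-4\delta\theta})/(4\theta)$ is positive and satisfies
$$2\chi\sigma-4\chi^2\theta=\delta,\qquad \delta/\chi=2\sigma-4\chi\theta\ge\sigma.\tag{18}$$

We have $g_n=y_n-(1+\theta)b_n$ and $y_n=\xi_{n+1}+\delta\xi_n-\kappa w_n$. Thus
$$g_{n+1}-g_n=d_{n+1}+\delta d_n-\kappa e_n-(1+\theta)(b_{n+1}-b_n).$$
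Here $\|b_{n+1}-b_n\|\le\rho\|d_n\|$, and $\langle e_n,d_n\rangle\ge\|e_n\|^2$ by firm nonexpansiveness. Put
$$s_n=d_n+d_{n+1},\qquad A_n=\tfrac12(\|d_n\|^2+\|d_{n+1}\|^2),$$
so that $\langle d_n,d_{n+1}\rangle=\frac12\|s_n\|^2-A_n$. Taking the inner product with $d_{n+1}$, we obtain
$$\begin{aligned}\langle g_{n+1}-g_n,d_{n+1}\rangle\ge{}&\tfrac12(\|d_{n+1}\|^2-\|d_n\|^2)+\sigma A_n\\&+\tfrac\delta2\|s_n\|^2-\kappa\langle e_n,s_n\rangle+\kappa\|e_n\|^2.\end{aligned}\tag{19}$$
The left side equals $\langle g_{n+1},d_{n+1}\rangle-\langle g_n,d_n\rangle-\langle g_n,d_{n+1}-d_n\rangle$, and
$$-2\chi\langle g_n,d_{n+1}-d_n\rangle\le\theta^{-1}\|g_n\|^2+\chi^2\theta(4A_n-\|s_n\|^2).$$
Set $J_n=2\chi\langle g_n,d_n\rangle-\chi\|d_n\|^2$. Multiplying (19) by $2\chi$ and using (18), we find
$$\begin{aligned}&J_{n+1}-J_n+\theta^{-1}\|g_n\|^2+\kappa\|e_n\|^2-\delta A_n\\&\qquad\ge\chi(\delta+\chi\theta)\|s_n\|^2-2\chi\kappa\langle e_n,s_n\rangle+(1+2\chi)\kappa\|e_n\|^2\ge0.\end{aligned}\tag{20}$$
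The quadratic form in (20) is nonnegative because
$$(\delta/\chi+\theta)(1+2\chi)\ge\sigma+2\delta+\theta=D-\rho+\theta(1-\rho)\ge\kappa.$$

Now let $L_n=V_n+\frac\delta2\|d_n\|^2-J_n$. By (17) and (20),
$$L_{n+1}\le L_n-\varepsilon\|\xi_n\|^2.\tag{21}$$
Since $V_{n+1}\ge0$, inequality (17) also gives $V_n\ge\varepsilon\|\xi_n\|^2+\theta^{-1}\|g_n\|^2-\delta\|d_n\|^2$. Consequently,
$$L_n\ge\varepsilon\|\xi_n\|^2+\big(\chi-\tfrac\delta2-\chi^2\theta\big)\|d_n\|^2\ge\varepsilon\|\xi_n\|^2,$$
because the coefficient in parentheses equals $\chi(1-\sigma)+\chi^2\theta$. On the other hand, $\|d_n\|$ and $\|g_n\|$ are bounded by constant multiples of $\|\xi_n\|$, so $L_n\le M'\|\xi_n\|^2$. Hence (21) makes $L_n$ decrease geometrically, and (13) follows. ∎

By a *problem* we mean a choice of $H,C,h,F,f$ as in Section 1, with the given constants $k,\eta,\rho$, together with a starting point $x_1$.

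**Theorem 7.** *Let $0<\rho<\eta<k$, and fix parameter sequences satisfying (D1)–(D3).*

*(i) Suppose that $\alpha\le\bar\alpha$. The sequence $\{x_n\}$ in (12) converges strongly for every problem if and only if $c>c_1$.*

*(ii) It converges strongly for every problem in which $F$ is a gradient if and only if $c>c_0$ and $\alpha<2/(k+\rho)$.*

*When the stated conditions hold, the limit $\bar x$ is the unique zero of $c(I-T_r)+FT_r-f$, and $u_n\to\bar u=T_r\bar x$. If $r=\infty$, then*
$$\bar u\in S,\qquad\langle F\bar u-f(\bar x),\,y-\bar u\rangle\ge0,\quad\forall y\in S.\tag{22}$$
*If $r<\infty$, then*
$$cr\big(h(y)-h(\bar u)\big)+\langle F\bar u-f(\bar x),\,y-\bar u\rangle\ge0,\quad\forall y\in C.\tag{23}$$
*The convergence is linear if all three parameter sequences are constant.*

*In both parts, necessity is shown by problems with $\dim H\le2$ and affine $F,f$ for which neither $\{x_n\}$ nor $\{u_n\}$ converges.*

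*Proof.* Choose $D,R$ from the corresponding part of Lemma 2. In case (i), $\alpha\le1/D<2/(D+R+\rho)$. In case (ii), $2/(D+R+\rho)=2/(k+\rho)$.

First, we prove sufficiency. Let $c>c_*$ and $\alpha<2/(D+R+\rho)$. For $0<s\le\infty$, let $z_s$ be the zero of $G^{(s)}=c(I-T_s)+FT_s-f$, and put $\bar x=z_r$. Proposition 6(i), (10) and Lemma 4(i) give
$$\|z_{r_n}-\bar x\|\le M\|G^{(r_n)}\bar x\|\to0.\tag{24}$$

The steps satisfy the hypotheses of Proposition 6(ii) from some index on; in the constant case, note that $\alpha c=\lim(1-\beta_n)\le1$. Choose $\Lambda>0$ with $Me^{-\nu\Lambda}\le1/2$. For large $m$, let $m'$ be the first index with $\sum_{n=m}^{m'-1}\alpha_n\ge\Lambda$. These sums are bounded uniformly in $m$, so (D3) implies $\max_{m\le n\le m'}|r_n/r_m-1|\to0$. By (D2), (10) and Lemma 4(i), there are numbers $\epsilon_m\to0$ such that
$$\|G_nx-G^{(r_m)}x\|\le\epsilon_m(1+\|x-\bar x\|),\quad x\in H,\ m\le n\le m'.\tag{25}$$

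Define $\hat x_m=x_m$ and $\hat x_{n+1}=\hat x_n-\alpha_nG^{(r_m)}\hat x_n$. The constants in (13) do not depend on $r_m$, so
$$\|\hat x_n-z_{r_m}\|\le M\|x_m-z_{r_m}\|,\qquad\|\hat x_{m'}-z_{r_m}\|\le\tfrac12\|x_m-z_{r_m}\|.$$
The operators $G_n$ have a common Lipschitz constant $K$. By (25),
$$\|x_{n+1}-\hat x_{n+1}\|\le(1+K\alpha_n)\|x_n-\hat x_n\|+\alpha_n\epsilon_m(1+\|\hat x_n-\bar x\|).$$
Hence $\|x_n-\hat x_n\|\le o(1)(1+\|x_m-\bar x\|)$ for $m\le n\le m'$, as $m\to\infty$. With (24), this yields
$$\|x_{m'}-\bar x\|\le\tfrac34\|x_m-\bar x\|+o(1),\qquad\max_{m\le n\le m'}\|x_n-\bar x\|\le(M+1)\|x_m-\bar x\|+o(1).$$
Applying these estimates to consecutive blocks shows that $x_n\to\bar x$, and then $u_n\to T_r\bar x$.

Since $c(\bar u-\bar x)=F\bar u-f(\bar x)$, the characterization of $P_S$ gives (22), and (2) gives (23). For constant parameters, linear convergence is (13).

Next, we prove necessity. In case (ii), suppose that $\alpha\ge2/(k+\rho)$. Take $H=C=\mathbb R$, $h=0$, $Fx=kx$ and $f(x)=-\rho x$. Then $u_n=x_n$ and $x_{n+1}=(1-\alpha(k+\rho))x_n$, which does not converge if $x_1\ne0$.

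It remains to treat, in both cases, $c\le c_*$ and $\alpha<2/(D+R+\rho)$. In particular, $\alpha\rho<1$. Take $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $h=0$, so that $T_{r_n}=P_C$. By (9), there is $t_0>0$ with $1+t_0^2=R^2/(\theta\rho)^2$. Put
$$b=\frac{(D,c_*t_0)}{1+\theta},\qquad q=(q_1,q_2)=(D,0)-\theta b.$$
Using (9) again, we get
$$\|b\|=R/\theta=\rho\sqrt{1+t_0^2},\qquad\|q-(D,0)\|=R,\qquad q+(0,c_*t_0)=b,\qquad q_2<0.\tag{26}$$

We choose a linear $F$ with $F(1,0)=q$. In case (i), $q_1=D/(1+\theta)=\eta$ and $\|q\|^2=R^2-D^2+2D\eta=k^2$, so multiplication by the complex number $q$ is admissible. In case (ii), take $F=DI-R\Sigma$, where $\Sigma$ is the reflection sending $(1,0)$ to $\theta b/R$. This matrix is symmetric with eigenvalues $\eta$ and $k$.

Now choose $t>0$ with $\|q+(0,ct)\|\le\rho\sqrt{1+t^2}$. By (26), $t=c_*t_0/c$ works if $c>0$, and any large $t$ works if $c=0$. The linear mapping
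$$f_0(x)=\frac{\langle x,(1,t)\rangle}{1+t^2}\,\big(q+(0,ct)\big)$$
is $\rho$-Lipschitzian, and $N=c(I-P_C)+FP_C-f_0$ vanishes at $(1,t)$. Let $\ell\ne0$ be orthogonal to the range of $N$, and set $f=f_0+\ell$.

Suppose that $\{u_n\}$ is bounded. The second coordinate $\tau_n$ of $x_n$ then satisfies
$$\tau_{n+1}=\big(1-\alpha_n(\lambda_n-\zeta)\big)\tau_n+O(\alpha_n),\qquad\zeta=\frac{t(q_2+ct)}{1+t^2}.$$
Here $\zeta<c$ and $|\zeta|\le\rho$, so $\alpha(c-\zeta)\le1+\alpha\rho<2$. For large $n$, the coefficient of $\tau_n$ therefore has modulus at most $1-\epsilon\alpha_n$, with a fixed $\epsilon>0$. Thus $\{x_n\}$ is bounded. It follows that
$$\langle\ell,x_{n+1}-x_n\rangle=\alpha_n\big(\|\ell\|^2-(\lambda_n-c)\langle\ell,x_n-u_n\rangle\big)=\alpha_n(\|\ell\|^2+o(1)).$$
This contradicts boundedness, since $\sum\alpha_n=\infty$. Hence $\{u_n\}$, and with it $\{x_n\}$, is unbounded for every starting point. ∎

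*Remark 8.* The contraction argument of [5] estimates the terms of (3) separately. At best it gives the Lipschitz constant
$$\beta_n+\alpha_n\sqrt{\lambda_n^2-2\lambda_n\eta+k^2}+\alpha_n\rho.$$
This is less than $1$ only if $\lambda_n>(k^2-\rho^2)/(2(\eta-\rho))$, a number larger than $c_2$. We do not determine the exact region for nongradient $F$ and constant steps $\alpha>\bar\alpha$.

If $f$ is constant, $\rho$ may be taken arbitrarily small. Then $c_0,c_1\to0$ and $\bar\alpha\to\eta/k^2$, and (22) becomes (4). This gives the following result.

**Corollary 9.** *Let $f$ be constant, and let (D1)–(D3) hold with $c>0$ and $r=\infty$. Suppose that $\alpha<\eta/k^2$, or that $F$ is a gradient and $\alpha<2/k$. Then $\{u_n\}$ converges strongly to the solution $z\in S$ of (4).*

We now measure what is lost when (1) is treated as a general equilibrium problem.

**Theorem 10.** *Let $0<\rho<\eta<k$, and let (D1)–(D3) hold with $\alpha=0$ and $r<\infty$. In (12), let $T_{r_n}$ be the resolvents of an equilibrium bifunction $F_1$.*

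*(i) If $c>c_2$, then $\{x_n\}$ converges strongly for all $F_1,F,f$ and $x_1$.*

*(ii) If $c<c_2$, there is a planar example, with a solvable equilibrium problem, in which $\|x_n\|\to\infty$ and $\|u_n\|\to\infty$.*

*Proof.* Put $\omega=\sqrt{k^2-\eta^2}$.

(i) Use the notation (14) with $T=T_{r_n}$, and let $\Delta=FTx-FTx'$. We have $\langle\Delta,p\rangle\ge\eta\|p\|^2$, and the component of $\Delta$ orthogonal to $p$ has norm at most $\omega\|p\|$. Since $\langle p,w\rangle\ge0$, it follows that $\langle\Delta,w\rangle\ge\eta\langle p,w\rangle-\omega\|p\|\|w\|$. Therefore
$$\begin{aligned}\langle G_nx-G_nx',\xi\rangle\ge{}&(\eta-\rho)\|p\|^2-\omega\|p\|\|w\|+(\lambda_n-\rho)\|w\|^2\\&+(\lambda_n+\eta-2\rho)\langle p,w\rangle.\end{aligned}$$
The condition $c>c_2$ means $4(\eta-\rho)(c-\rho)>\omega^2$. So, for large $n$, the operators $G_n$ are strongly monotone and Lipschitzian with common constants. By (10) they converge pointwise, and the limit operator has a unique zero $\bar x$. For some $\epsilon>0$ and all large $n$,
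$$\|x_{n+1}-\bar x\|\le(1-\epsilon\alpha_n)\|x_n-\bar x\|+\alpha_n\|G_n\bar x\|.$$
Lemma 5 gives $x_n\to\bar x$.

(ii) Identify $H=C=\mathbb R^2$ with the complex plane. For $t>0$, take
$$F_1(x,y)=\langle i(t/r)x,\,y-x\rangle,\qquad Fx=(\eta-i\omega)x,\qquad f(x)=\rho x.$$
The point $0$ solves the equilibrium problem, and $T_{r_n}x=x/(1+itr_n/r)$. Thus $G_n$ is multiplication by
$$\zeta_n=\lambda_n-\rho+\frac{\eta-i\omega-\lambda_n}{1+itr_n/r},\qquad\text{and}\qquad\operatorname{Re}\zeta_n\to\frac{(c-\rho)t^2-\omega t+\eta-\rho}{1+t^2}.$$
Since $c<c_2$, this limit is negative on an interval of values $t>0$. For each $n$, at most one $t$ gives $\alpha_n\zeta_n=1$. Choose $t$ in the interval outside this countable set, and let $x_1\ne0$. Then $x_n\ne0$ for all $n$, and $|1-\alpha_n\zeta_n|\ge1+\epsilon\alpha_n$ for some $\epsilon>0$ and all large $n$. The assertion follows. ∎

*Remark 11.* We always have $c_1<c_2$, because
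$$c_1^2=\rho^2+\frac{\rho^2\omega^2}{\eta^2-\rho^2}\le\rho^2+\frac{\rho\omega^2}{2(\eta-\rho)}<c_2^2.$$
For $c_1<c<c_2$, Proposition 6(i) shows that the limit equation has a unique solution for every equilibrium bifunction. Under the parameter conditions of Theorem 10, the iterates always converge to it when the bifunction is $h(y)-h(x)$, but they can diverge otherwise. Hence Theorem 7(i) cannot be derived from (A1)–(A4) alone.

## 4. Application

We apply Theorem 7 to the split feasibility problem of Censor and Elfving [16]. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $B:H_1\to H_2$ be bounded and linear. One seeks a point $x$ with
$$x\in C,\qquad Bx\in Q.\tag{27}$$
As in [5], we run (12) with the proximity function
$$h(x)=\tfrac12\|Bx-P_QBx\|^2.\tag{28}$$

**Theorem 12.** *Let $0<\rho<\eta<k$, and let (D1)–(D3) hold with $r=\infty$.*

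*(i) Suppose that $\alpha\le\bar\alpha$. The sequence $\{u_n\}$ converges strongly to a solution of (27), for every consistent problem (27) and all $F,f,x_1$, if and only if $c>c_1$.*

*(ii) The same conclusion holds for all gradient operators $F$ if and only if $c>c_0$ and $\alpha<2/(k+\rho)$.*

*Proof.* The function (28) is convex and continuous. If (27) is consistent, its solutions are exactly the minimizers of $h$ on $C$. Sufficiency therefore follows from Theorem 7 and (22). The counterexamples in the proof of Theorem 7 have $h=0$, which is the function (28) for $Q=H_2$. They show that the conditions are also necessary. ∎
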